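# The Worst-Case Cost of Making a Static Strategy Hard to Exploit

Claude

*Autonomous unpublished manuscript*

## Abstract

When a game is too large to solve, one can aim for a strategy that an opponent with few samples cannot learn to exploit. We determine how much of this goal can be guaranteed cheaply for static strategies in two-player zero-sum games with utilities in $[-1,1]$. Given the code of an opponent that sees $k$ samples of our strategy, we can hold its gain, averaged over the two seats, arbitrarily close to $(k-1)/(k+1)$. The number of calls to the opponent does not depend on the game. Guaranteeing any smaller constant is PLS-hard. We then show that the opponent need not be tailored to the game. We construct symmetric games of size $N$ in which tabular UCT, after polylogarithmically many hands, wins nearly the whole stake from any static strategy computed with $N^{\alpha}$ utility queries, for a constant $\alpha>0$. Thus, in the worst case, resisting UCT costs as much as solving the game, up to a polynomial. When the rules are given as circuits, resisting UCT is hard for the class UEOPL.

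## Introduction

Exploitability measures a strategy's loss to a best response. In a very large game, a real opponent can neither read the whole strategy nor compute that response. It plays a limited number of hands and learns what it can. Davis, Burch, and Bowling (2014) therefore proposed judging a strategy by its results against response functions of limited strength. Their algorithm CFR-$f$ trains against such a function, and converges to an optimal strategy if the function is a *pretty-good response*. Their main example, UCT with $k$ samples, is not covered by that theorem. In a small poker game they nevertheless obtained highly exploitable strategies that UCT with a small budget failed to beat.

This raises a question about the games that motivated the proposal. Is being hard to exploit cheaper than being unexploitable? One would hope that the cost of defending against $k$ samples is governed by $k$, and hardly at all by the size of the game. The modest target is to break even over the two seats, as an equilibrium does.

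In this paper we settle the worst case of this question for static strategies, which do not change from hand to hand. Utilities lie in $[-1,1]$. We first show that $k$ samples are worth exactly
$$\frac{k-1}{k+1}$$
to the opponent. If we can run the opponent's code, we can approach this loss in any game, with a number of calls independent of the game. Guaranteeing less is as hard as general local search. Breaking even is therefore cheap against one sample, while two samples can force a loss of $1/3$.

The opponent in that lower bound knows the rules and copies our moves. UCT does neither, since it only keeps reward averages for its own actions. Our main result is that this does not help the defender. For tabular UCT with any fixed exploration constant, and for tree search with a broad class of other bandit rules, we construct games in which a polylogarithmic number of hands takes almost the whole stake from every cheaply computed static strategy. The bound is unconditional when utilities are accessed by queries. It covers all training methods, including those that use secret randomness or search during play. The games are artificial, and we make no claim about poker.

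## Background

We consider finite two-player zero-sum extensive-form games with utilities $u_1=-u_2\in[-1,1]$. The **size** $N$ of a game is its number of terminal histories, and one play of the game is a **hand**. With perfect recall, an equilibrium can be computed in time polynomial in the description of the game tree (Koller, Megiddo, and von Stengel 1994).

A **static strategy** is a randomized program that starts afresh in every hand. It may do any computation during the hand, and it defines a mixed strategy. A **trainer** is a randomized algorithm that outputs a profile $\sigma=(\sigma_1,\sigma_2)$ of static strategies. Its **cost** is the work of training plus the work of playing one hand in each seat.

We use two models of access. In the **query model**, the tree is known and the trainer pays for each terminal utility it looks up. In the **circuit model**, the rules are given as Boolean circuits, hands have polynomial length, and cost is running time.

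A **$k$-sample responder** is a pair $f=(f_1,f_2)$ of randomized algorithms. Algorithm $f_i$ receives $k\ge1$ independent pure strategies drawn from $\sigma_{-i}$ and returns a pure strategy for player $i$. We write $f_i(\sigma_{-i})$ for the resulting mixed strategy. Any learner that plays $k$ hands and then commits to a response is a $k$-sample responder. The **measured exploitability** of $\sigma$ is
$$\mathrm{expl}_f(\sigma)=\tfrac12\big(u_1(f_1(\sigma_2),\sigma_2)+u_2(\sigma_1,f_2(\sigma_1))\big).$$
It never exceeds $1$, and it is at most $0$ at an equilibrium.

A **selection rule** maps the past actions and rewards at one information set to a distribution over the next action. The responder **MCTS($k$)** plays $k$ hands with a separate copy of the rule at each of its information sets. Every copy used in a hand receives that hand's utility as its reward. The final response either plays a most frequently chosen action at every visited information set, or plays in proportion to the counts. Our results hold for both conventions.

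**UCT** (Kocsis and Szepesvári 2006) uses the rule **UCB1** (Auer, Cesa-Bianchi, and Fischer 2002). If some actions are untried, it picks one of them uniformly. Otherwise it maximizes the index $\bar r_a+C\sqrt{\ln t/t_a}$. Here $t$ counts previous visits, $t_a$ counts those that chose $a$, $\bar r_a$ is their mean reward, and $C>0$ is a constant.

## Using Response Functions in Large Games

Limited responders are now a common way to evaluate large agents. They have exposed weaknesses in poker programs (Lisý and Bowling 2016; Timbers et al. 2022) and in Go programs (Wang et al. 2023). Several attempts to train the latter weaknesses away were defeated by new attacks (Tseng et al. 2025). Experiments cannot tell whether a better general training method would have succeeded.

Existing hardness results for limited opponents concern the largest possible profit. Milec et al. (2021) prove NP-hardness against logit responders, Assos, Dagan, and Rajaraman (2025) against multiplicative weights in general-sum games, and Ahmadi et al. (2026) against empirical best response. Their games are given explicitly, so in the zero-sum case breaking even is a linear program. We ask whether one can break even without paying for that program.

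The closest work is by Hazan and Koren (2016), who reduce local search to solving a game with best-response oracles. Zhang and Sandholm (2024) use games of naming the larger number to slow down the double oracle algorithm. In both papers the opponent is an exact best response to a fully disclosed strategy, which is the opponent that response functions were meant to replace. The game in our Theorem 2 is of the same kind as theirs. What we add is the exact value of $k$ samples, with an algorithm attaining it, and a lower bound in which the opponent is ordinary tree search.

We borrow several other ideas. For $k=1$, Lemma 1 averages an orbit, as in the expected fixed points of Zhang et al. (2024). Combining fixed points with a no-regret learner follows Gordon, Greenwald, and Marks (2008). Long verifiable paths with stored checkpoints appear in Bitansky, Paneth, and Rosen (2015). Feldman (2008) and Abbe and Sandon (2020) make evolution and gradient descent simulate other learning algorithms, and our hints to UCT are in that spirit. Random thresholds keep statistical tests away from ties, as in Impagliazzo et al. (2022). Coquelin and Munos (2007) build trees on which UCT is very slow. We need one game in which it is fast against every strategy that a cheap trainer can find.

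## The Value of $k$ Samples

For two profiles, define
$$U(\sigma',\sigma)=\tfrac12\big(u_1(\sigma'_1,\sigma_2)-u_1(\sigma_1,\sigma'_2)\big).$$
Then $|U|\le1$ and $U(\sigma',\sigma)=-U(\sigma,\sigma')$. Writing $f(\sigma)=(f_1(\sigma_2),f_2(\sigma_1))$, we have $\mathrm{expl}_f(\sigma)=U(f(\sigma),\sigma)$. We regard $f$ as a random map from $k$ pure profiles to one, and extend $U$ bilinearly to distributions over pure profiles. Only the two marginals of such a distribution matter.

The idea is to make our strategy and the response to it two mixtures of the same distributions. Antisymmetry then cancels part of the loss, whatever the game is.

**Lemma 1.** *Let $f^1,\dots,f^R$ use $k_1,\dots,k_R$ samples, with $1\le k_r\le k$. Let $\lambda$ be a distribution over them, and let $T\ge2$ be an integer. There is a distribution $x$ over pure profiles, which can be sampled with at most $Tk^{T-2}$ responder calls, such that*
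$$\sum_r\lambda_r\,\mathrm{expl}_{f^r}(x)\le\sum_r\lambda_r\frac{k_r-1}{k_r+1}+\frac2T .$$

*Proof.* Draw $r\sim\lambda$, then draw levels $t_1,\dots,t_{k_r}$ independently and uniformly from $\{0,\dots,T-1\}$. Let $H=1+\max_it_i$.

Let $\mu_0$ be any fixed pure profile. For $t=1,\dots,T$, define $\mu_t$ by the following sampler. Draw $r$ and the levels conditional on $H=t$, draw $a_i\sim\mu_{t_i}$ independently, and return $f^r(a_1,\dots,a_{k_r})$. All the levels used are below $t$, so by induction this takes at most $tk^{t-1}$ calls. Set $x=\frac1T\sum_{t<T}\mu_t$.

Let $p_t=1/T$ for $t<T$ and $p_T=0$, and let $q_t=\Pr[H=t]$. Conditioning on the levels of the responder's samples gives
$$x=\sum_{t=0}^Tp_t\mu_t,\qquad \sum_r\lambda_rf^r(x)=\sum_{t=0}^Tq_t\mu_t .$$
We have $\Pr[H\le t]=\varphi(t/T)$ for the convex function $\varphi(z)=\sum_r\lambda_rz^{k_r}$. So $q_t$ is nondecreasing, while $p_t$ is nonincreasing. Hence $q_tp_s\ge q_sp_t$ whenever $s<t$. With $P\sim p$ independent of $H$,
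$$\begin{aligned}
\sum_r\lambda_r\,\mathrm{expl}_{f^r}(x)&=\sum_{s<t}(q_tp_s-q_sp_t)\,U(\mu_t,\mu_s)\\
&\le\Pr[H>P]-\Pr[H<P]\\
&=1-\frac1T\sum_{t=1}^{T-1}\Big(\varphi\big(\tfrac tT\big)+\varphi\big(\tfrac{t-1}T\big)\Big)\\
&\le1-2\int_0^{1-1/T}\varphi\;\le\;1-2\int_0^1\varphi+\frac2T .
\end{aligned}$$
The last line uses convexity and then $\varphi\le1$. Finally, $\int_0^1\varphi=\sum_r\lambda_r/(k_r+1)$. □

Davis, Burch, and Bowling recommend evaluating a strategy against a set of responders of different strengths. The second part of the next theorem handles such a set.

**Theorem 1.** *Let $0<\varepsilon<1$. The following hold in every game, for a trainer that can call the responders.*

*(a) For any $k$-sample responder $f$, there is a static profile with*
$$\mathrm{expl}_f(\sigma)\le\frac{k-1+\varepsilon}{k+1}$$
*that needs no training and at most $Tk^T$ calls per hand, where $T$ depends only on $\varepsilon$.*

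*(b) For any responders $f^1,\dots,f^R$ using $k_r\le k$ samples, there is a trainer whose output satisfies*
$$E[\mathrm{expl}_{f^r}(\sigma)]\le\frac{k_r-1}{k_r+1}+\varepsilon\quad\text{for every }r.$$
*Its cost is $O(R\log(2R)\,\varepsilon^{-3}k^{4/\varepsilon})$ calls and simulated hands.*

*Proof.* (a) Choose $K\ge1$ with $(2+2K)e^{-K}\le\varepsilon/2$. Put $T=\lceil8K/\varepsilon\rceil$ and $\rho=\min(1,K/k)$. For $0\le j\le k$, let $f^j$ put $j$ samples in a uniformly random set of $j$ input slots of $f$ and fill the other slots with $\mu_0$. We treat $f^0$ as a one-sample responder that ignores its sample.

Apply Lemma 1 with $j\sim\mathrm{Binomial}(k,\rho)$ to obtain $x$, and play $\sigma=(1-\rho)\mu_0+\rho x$. Then $f(\sigma)=E_j[f^j(x)]$, and
$$E\Big[\frac1{\max(j,1)+1}\Big]=\frac{1-(1-\rho)^{k+1}}{(k+1)\rho}-\frac{(1-\rho)^k}2 .$$
Bounding $U(f(\sigma),\mu_0)$ by $1$ and $U(f(\sigma),x)$ by the lemma gives
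$$\mathrm{expl}_f(\sigma)\le\frac{k-1+2(1-\rho)^{k+1}}{k+1}+\rho(1-\rho)^k+\frac{2\rho}T .$$
The claim follows from $(1-\rho)^k\le e^{-K}$ and $\rho\le2K/(k+1)$.

(b) Put $T=\lceil4/\varepsilon\rceil$. Run exponential weights over the responders for $S=\lceil18\ln(2R)/\varepsilon^2\rceil$ rounds. In round $s$, let $x^s$ be the distribution of Lemma 1 for the current weights $\lambda^s$. For each $r$, draw $k_r+1$ samples from $x^s$, run $f^r$ on the first $k_r$, and play its output against the last in both seats. Let the gain $g^s_r$ be its average utility minus $(k_r-1)/(k_r+1)$.

Gains lie in $[-2,1]$. The regret bound for exponential weights (Cesa-Bianchi and Lugosi 2006, Theorem 2.2) gives, for every $r$,
$$\frac1S\sum_sg^s_r\le\frac1S\sum_s\langle\lambda^s,g^s\rangle+3\sqrt{\frac{\ln R}{2S}} .$$
The first term on the right has expectation at most $2/T\le\varepsilon/2$ by Lemma 1, and the second is at most $\varepsilon/2$. The trainer outputs $x^s$ for one uniformly chosen $s$. Each of the $SR$ gains costs $O(Tk^{T-1})$ calls. □

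To show that the constant cannot be lowered, we use games in which a good move is easy to improve but the best move is hard to find.

**Definition 1.** *A **line** with parameters $B\ge2$ and $n,m\ge1$ has as **labels** the strings of $m$ digits in base $B$. It comes with the following data.*

- *Each label has a position $\mathrm{pos}(\ell)\in\{-1,0,\dots,B^n-1\}$. A label is **valid** if its position is nonnegative. Such positions are written with $n$ digits, most significant first.*
- *There is a known label $\ell_0$ at position $0$.*
- *A map $\mathrm{next}$ sends labels to labels, and sends invalid labels to $\ell_0$.*
- *For valid $\ell$ and $1\le i\le n$, the label $\mathrm{back}(\ell,i)$ has the position obtained from $\mathrm{pos}(\ell)$ by zeroing all digits after the $i$th.*

*A **dead end** is a label with $\mathrm{pos}(\mathrm{next}(\ell))\le\mathrm{pos}(\ell)$. A **solution** is a dead end, or two distinct valid labels at the same position.*

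The **hidden line** of length $L=B^n$ has labels $(t,\nu)\in\{0,\dots,L-1\}^2$. Set $\nu_0=0$, and draw names $\nu_1,\dots,\nu_{L-1}$ independently and uniformly. The only valid label at position $t$ is $(t,\nu_t)$. The map $\mathrm{next}$ advances a valid label by one position, except that it fixes the last label. That label is the only solution. A **probe** of $(t,\nu)$ reports whether it is valid and, if so, reveals all names up to position $\min(t+1,L-1)$.

**Lemma 2.** *An algorithm making $Q$ probes outputs the last label of the hidden line with probability at most $(Q+1)/L$.*

*Proof.* We may assume $Q\le L-2$. Treat the output as one further probe. Consider the modified run in which every probe at a position with an unrevealed name is answered "invalid". Each probe reveals at most one new name, so $\nu_{L-1}$ is unrevealed when the output is made. Unrevealed names are independent of the run so far, so each such answer is false with probability $1/L$. If none is false, the true run is identical and its output is wrong. □

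In the **duel** on a set of labels, both players secretly name a label and then show it. The higher position wins $1$, and equal positions draw. The **copying responder** plays $\mathrm{next}$ of a highest label among its $k$ samples. These definitions use only $\mathrm{pos}$ and $\mathrm{next}$.

**Theorem 2.** *Fix $k\ge1$ and $\varepsilon>0$, and let $f$ be the copying responder.*

*(a) In the duel on the hidden line, every trainer whose cost is $Q$ utility queries and responder calls has*
$$E[\mathrm{expl}_f(\sigma)]\ge\frac{k-1}{k+1}-\frac{2k(2kQ+1)}L .$$

*(b) Let labels be the cuts of a weighted graph, let position be cut weight, and let $\mathrm{next}$ make a best single-vertex move. If a polynomial-time trainer achieves $E[\mathrm{expl}_f(\sigma)]\le\frac{k-1}{k+1}-\varepsilon$ on every graph, then every problem in PLS has a randomized polynomial-time algorithm.*

*Proof.* Suppose $\sigma_i$ plays a dead end with probability $p$. By symmetry, a fresh draw from $\sigma_i$ is strictly higher than all $k$ samples with probability at most $1/(k+1)$. If it is not, and no sample is a dead end, the responder wins. Its expected utility is therefore at least
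$$2\Big(1-\frac1{k+1}-kp\Big)-1=\frac{k-1}{k+1}-2kp .$$
In (a), each query or call can be simulated with $2k$ probes, so Lemma 2 gives $E[p]\le(2kQ+1)/L$.

In (b), one of the two seats has $E[p]\ge\varepsilon/(2k)$. Training and sampling a constant number of times then finds a locally optimal cut with constant probability. Finding such a cut is PLS-complete (Schäffer and Yannakakis 1991). □

## Resisting Monte Carlo Tree Search

We now replace the copying responder by tree search, in a game where the players never see each other's moves. We use only two properties of the selection rule.

**Definition 2.** *A selection rule, which may depend on the budget $k$, is **standard** if the following hold.*

*(i) It gives all untried actions the same probability.*

*(ii) There are constants $\omega\ge1$ and $0<\beta\le1$ with this property. Suppose there are $A$ actions, rewards lie in $[-1,1]$, and $Z\ge2+\ln k$. Suppose that for some fixed $v$, the mean reward given the past and the chosen action is always at least $v+1/Z$ for one **right** action, and at most $v$ for the others. Then the expected number of wrong choices in $k$ rounds is at most $Z^\omega A^\beta k^{1-\beta}$.*

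Each wrong choice costs at least $1/Z$ in expectation. So (ii) follows from a regret bound of $O(\sqrt{Ak\ln A})$ against adaptive rewards, and Exp3 (Auer et al. 2002) is standard. UCB1 needs a separate argument, because the rewards are not identically distributed and $C$ may be small.

**Lemma 3.** *UCB1 is standard for every constant $C>0$.*

*Proof.* Property (i) is immediate. Put $\beta=\min(1/2,C^2/4)$, $\rho=k/A$ and $N_0=\lceil\sqrt\rho\,\rceil$. The bound in (ii) is trivial unless $\rho>Z^{\omega/\beta}$. Taking $\omega\ge9$ large enough in terms of $C$, we may therefore assume $A\le k\le e^Z$ and $N_0\ge(64+16C^2)Z^3$.

Call a reward minus its conditional mean a noise term. By the Azuma–Hoeffding inequality, the probability that a given action is chosen $j$ times and its first $j$ noise terms average at least $z>0$ is at most $e^{-jz^2/2}$. The same holds for the lower tail. Consider two events.

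- The first $N_0$ noise terms of some wrong action average more than $1/(4Z)$. This has probability at most $Ae^{-N_0/(32Z^2)}\le e^{-N_0/(64Z^2)}\le64Z^2/N_0$.
- For some $j$, the first $j$ noise terms of the right action average less than $-1/(4Z)-C\sqrt{\ln N_0/j}$. This has probability at most $\sum_{j\ge1}e^{-j/(32Z^2)}N_0^{-C^2/2}\le32Z^2N_0^{-C^2/2}$.

Suppose neither occurs, and a wrong action has been chosen exactly $N_0$ times. Its index is at most $v+1/(4Z)+C\sqrt{Z/N_0}\le v+1/(2Z)$. There have been at least $N_0$ visits, so the right action is either untried or has index at least $v+3/(4Z)$. The wrong action is thus never chosen again. The expected number of wrong choices is at most
$$AN_0+k\big(64Z^2/N_0+32Z^2N_0^{-C^2/2}\big)\le98Z^2k\rho^{-\beta}\le Z^\omega A^\beta k^{1-\beta}.\qquad\square$$

### The Game

We add small side payments, called hints, to the duel. They lead a learner to write down a position near the top of its opponent's distribution, and then the label at that position. After each digit the learner must find the one correct door among many. A digit with a worse hint is tried too rarely for its door to be found, so later rewards cannot disturb the comparison between digits.

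Fix a line and an $\varepsilon$ such that $1/\varepsilon\ge10$ is an integer. Set
$$D=n+m,\quad J=\frac{2n^2B}{\varepsilon^2},\quad\gamma=\frac\varepsilon n,\quad\eta=\frac\gamma{3J},\quad\delta=\frac\varepsilon{5D+5}.$$
For $1\le j\le J$ and $1\le i\le n$, define thresholds $\theta_{j,i}=\gamma(i-1+j/J)\in(0,\varepsilon]$. The number of doors $M\ge2$ is chosen in Theorem 3.

**Moves.** Each player is privately dealt an independent uniform card $j\in\{1,\dots,J\}$. She then goes through stages $i=1,\dots,D$, observing only her own card and actions. At stage $i$ she writes a digit $c_i\in\{0,\dots,B-1\}$ and opens one of $M$ doors. Door 1 lets her continue, and with any other door she **exits**. If she passes all $D$ doors she **finishes**.

A **play** $b$ consists of one player's card and actions. Its label is $\mathrm{lab}(b)=\mathrm{next}(c_{n+1}\cdots c_D)$ if it finishes. Otherwise it is a special invalid symbol $\bot$, with $\mathrm{pos}(\bot)=-1$.

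**Hints.** For a string $w$ of at most $n$ digits, the positions beginning with $w$ form an interval $[\mathrm{lo}(w),\mathrm{hi}(w))$, the **block** of $w$. Let $\ell$ be the opponent's label. At a stage $i\le n$, with $|w|=i-1$, the hint is
$$\psi_j(wc,\ell)=\frac1B\sum_{d=1}^{c}\big(\mathbf 1[\mathrm{pos}(\ell)\ge\mathrm{lo}(wd)]-\theta_{j,i}\big).$$

For later stages, let $s$ be the position $c_1\cdots c_n$, and define a **target** $z_s(\ell)$ as follows. If $s=0$, it is $\ell_0$. Otherwise let $c_e$ be the last nonzero digit of $s$. The target is $\mathrm{back}(\ell,e)$ if $\mathrm{pos}(\ell)$ lies in the block of $c_1\cdots c_e$, and is undefined if not. A defined target is a valid label at position $s$. For $i>n$, the hint $\psi_j(c_1\cdots c_i,\ell)$ is $1$ if the target is defined and its $(i-n)$th digit is $c_i$, and is $0$ otherwise. All hints lie in $[-1,1]$.

**Utilities.** Let $h(b,\ell)=5i+\psi_j(c_1\cdots c_i,\ell)$ if $b$ exits at stage $i$, and $h(b,\ell)=5D+5$ if $b$ finishes. The utility of play $b$ against play $a$ is
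$$u(b,a)=(1-\varepsilon)\,\mathrm{sgn}\big(\mathrm{pos}(\mathrm{lab}(b))-\mathrm{pos}(\mathrm{lab}(a))\big)+\delta\big(h(b,\mathrm{lab}(a))-h(a,\mathrm{lab}(b))\big).$$
This game is symmetric and zero-sum, has perfect recall, and has utilities in $[-1,1]$.

**Definition 3.** *Draw two independent plays of a static strategy $x$. Collect $\ell_0$ and all labels $\mathrm{back}(\ell,i)$, where $\ell$ is the label of either play and is valid. The strategy $x$ is **revealing** if this collection contains a solution with probability at least $\eta^2/4$.*

Write $\bar\psi_j(w)=E_{a\sim x}[\psi_j(w,\mathrm{lab}(a))]$. We first show that these average hints point to a winning play.

**Lemma 4.** *Suppose $x$ is not revealing. For all but at most $\varepsilon J$ cards $j$, there is a string $c_1\cdots c_D$ such that:*

*(a) $\bar\psi_j(c_1\cdots c_i)\ge\bar\psi_j(c_1\cdots c_{i-1}c)+\eta/B$ for all $i\le D$ and $c\ne c_i$;*

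*(b) with probability at least $1-\varepsilon$ over $a\sim x$, the label $\mathrm{next}(c_{n+1}\cdots c_D)$ has a higher position than $\mathrm{lab}(a)$.*

*Proof.* Let $\tau(s)=\Pr_{a\sim x}[\mathrm{pos}(\mathrm{lab}(a))\ge s]$. This does not depend on the learner's card $j$. For $i\le n$ and $w=c_1\cdots c_{i-1}$, let $c_i$ be the number of $d\in\{1,\dots,B-1\}$ with $\tau(\mathrm{lo}(wd))>\theta_{j,i}$. Since $\tau$ is nonincreasing, these are exactly the $d\le c_i$. We claim that
$$\tau(\mathrm{hi}(c_1\cdots c_i))\le\theta_{j,i}.\tag{1}$$
If $c_i<B-1$, the endpoint is $\mathrm{lo}(wd)$ for $d=c_i+1$, and (1) follows from the choice of $c_i$. Otherwise the endpoint is $\mathrm{hi}(w)$. Then (1) follows by induction, since the thresholds increase with $i$ and $\tau(B^n)=0$.

Call $j$ **bad** if $|\tau(\mathrm{lo}(wd))-\theta_{j,i}|<\eta$ for some $i\le n$ and $1\le d<B$, where $w=c_1\cdots c_{i-1}$. If this happens with $i\ge2$, then by (1) the block of $w$ has probability
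$$\tau(\mathrm{lo}(w))-\tau(\mathrm{hi}(w))>\theta_{j,i}-\eta-\theta_{j,i-1}\ge\gamma/2 .$$
So for each $i$, at most $2/\gamma$ strings $w$ can be involved, over all cards together. Each triple $(i,w,d)$ makes at most one card bad, because the thresholds of different cards at stage $i$ are at least $3\eta$ apart. Hence there are at most $2nB/\gamma=\varepsilon J$ bad cards.

Let $j$ be a card that is not bad. For $i\le n$, raising the last digit from $d-1$ to $d$ changes $\bar\psi_j$ by $(\tau(\mathrm{lo}(wd))-\theta_{j,i})/B$. This is at least $\eta/B$ for $d\le c_i$, and at most $-\eta/B$ for $d>c_i$. So (a) holds for $i\le n$.

Let $s=c_1\cdots c_n$, and let $p$ be the probability that $z_s(\mathrm{lab}(a))$ is defined. If $s=0$, then $p=1$. Otherwise $c_e\ge1$ gives $\tau(\mathrm{lo}(c_1\cdots c_e))\ge\theta_{j,e}+\eta$, and (1) gives $p\ge\eta$.

Let $z^*$ be the most likely target. If its probability were below $3p/4$, two independent plays would give distinct defined targets with probability at least $p^2/4$, and $x$ would be revealing. So its probability is at least $3p/4$. Set $c_{n+1}\cdots c_D=z^*$. At each later stage the correct digit has average hint at least $3p/4$, and any other digit has at most $p/4$. The gap is at least $\eta/2\ge\eta/B$, which completes (a).

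The label $z^*$ is not a dead end, since it appears with probability at least $3\eta/4$ and $x$ is not revealing. So $\mathrm{next}(z^*)$ has position at least $s+1$. By (1), $\tau(s+1)\le\theta_{j,n}\le\varepsilon$, which proves (b). □

**Theorem 3.** *For every standard selection rule there is a positive integer $\kappa$ with the following property. For any line and $\varepsilon$ as above, let*
$$k=(nmB/\varepsilon)^\kappa,\qquad M=\lceil k^{1-\beta/2}\rceil .$$
*Then in either seat, the response of MCTS($k$) has expected utility at least $1-8\varepsilon$ against every static strategy that is not revealing.*

*Proof.* Let $Y=nmB/\varepsilon$, $g=\delta\eta/(2B)$ and $Z=2+\ln k+1/g$. Then $1/g\le180Y^4$ and $Z\le(\kappa+182)Y^4$. For large $\kappa$ we have $M\ge\sqrt k\ge4/g$.

Fix a nonrevealing $x$, and a card $j$ with a string $c_1\cdots c_D$ as in Lemma 4. The **path** is the play that writes this string and always opens door 1. It passes through $D$ information sets that choose a digit and $D$ that choose a door. A **side room** is the door choice reached by leaving the path with a wrong digit.

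*Mean utilities.* The opponent's play in a hand is independent of the past and of the learner's play in that hand. Put
$$V_0=-(1-\varepsilon)\Pr_{a\sim x}[\mathrm{pos}(\mathrm{lab}(a))\ge0]-\delta E_{a\sim x}[h(a,\bot)].$$
A play that writes $w$ and exits at stage $i$ has mean utility exactly $V_0+\delta(5i+\bar\psi_j(w))$. A finishing play has mean at least $V_0+\delta(5D+3)$. This is because replacing $\bot$ by a label cannot lower the sign term, and changes $h(a,\cdot)$ by at most $2$. Therefore every play that passes the door of stage $i$ has mean at least $V_0+\delta(5i+3)$.

*Gaps on the path.* Call the run **spoiled** once the learner has opened door 1 in a side room, or has entered side rooms at least $M/2$ times in total. A hand is **clean** if the run was not spoiled before it began. In a clean hand, each side room has more than $M/2$ untried doors, including door 1. By property (i), a learner entering it opens door 1 with probability at most $2/M$.

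Let $V_i=V_0+\delta(5i+\bar\psi_j(c_1\cdots c_i))$. In a clean hand, the conditional mean rewards on the path satisfy the following.

- At the $i$th door choice, door 1 has mean at least $V_i+2\delta$, and every other door has mean $V_i$.
- At the $i$th digit choice, $c_i$ has mean at least $V_i$. By Lemma 4(a), every other digit has mean at most $V_i-2g+4/M\le V_i-g$.

So at each of these information sets, the action on the path leads by at least $1/Z$.

*Counting departures.* Apply property (ii) to each of these sets, using its visits in clean hands. If there are fewer than $k$ such visits, append fictitious rounds that obey the same bounds. Write
$$W=Z^\omega B^\beta k^{1-\beta},\qquad W'=Z^\omega M^\beta k^{1-\beta}.$$
In clean hands, the expected number of departures from the path is at most $DW$ by a wrong digit and at most $DW'$ by a wrong door.

The probability that door 1 of a side room is opened in a clean hand is thus at most $2DW/M$. By Markov's inequality, the probability of at least $M/2$ entries to side rooms in clean hands is also at most $2DW/M$. So the run is spoiled with probability at most $4DW/M$. Let $X$ count all hands with card $j$ that leave the path. Then
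$$\frac{E[X]}k\le\frac{DW+DW'}k+\frac{4DW}M\le7DBZ^\omega k^{-\beta^2/2}.$$

*The final response.* Let $k_j$ be the number of hands with card $j$. Chebyshev's inequality gives $\Pr[k_j<k/(2J)]\le4J/k$. The response that plays in proportion to counts follows the path with probability $1-X/k_j$, since the ratios along the path telescope. The response that plays most frequent actions follows it whenever $X<k_j/2$. In both cases, the overall probability of leaving the path with card $j$ is at most
$$\frac{4J}k+\frac{4J\,E[X]}k\le32JDBZ^\omega k^{-\beta^2/2}.$$
Here $JDB/\varepsilon$ is at most a fixed power of $Y$, while $Z\le(\kappa+182)Y^4$, $k=Y^\kappa$ and $Y\ge20$. So the bound is at most $\varepsilon$ once $\kappa$ is large in terms of $\omega$ and $\beta$.

With probability at least $1-2\varepsilon$, the response is therefore dealt a card covered by Lemma 4 and follows its path. By Lemma 4(b), that play has mean utility at least $(1-\varepsilon)(1-2\varepsilon)-\varepsilon\ge1-4\varepsilon$. The total is at least $(1-2\varepsilon)(1-4\varepsilon)-2\varepsilon\ge1-8\varepsilon$. □

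### Lower Bounds for Training

Theorem 3 places no computational restriction on the strategy. Any strategy that resists tree search gives away a solution of the line, so it remains to choose lines whose solutions are hard to find.

**Theorem 4.** *Fix a standard selection rule, such as UCB1 with any $C>0$, and fix $\varepsilon_0>0$.*

*(a) There is a constant $\alpha>0$, depending only on the rule, such that the following holds for infinitely many $N$. There are a budget $k=(\log N)^{O(1)}$ and a distribution over symmetric perfect-recall games of size $N$ with a common tree, for which every trainer of cost at most $N^\alpha$ in the query model has*
$$E\big[\mathrm{expl}_{\mathrm{MCTS}(k)}(\sigma)\big]\ge1-\varepsilon_0 .$$
*Each of these games has a pure equilibrium described by $O(\log N)$ bits.*

*(b) Suppose a polynomial-time trainer, given any symmetric perfect-recall game in the circuit model and $k$ in unary, achieves $E[\mathrm{expl}_{\mathrm{MCTS}(k)}(\sigma)]\le1-\varepsilon_0$. Then every problem in UEOPL has a randomized polynomial-time algorithm.*

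*Proof.* Choose an admissible $\varepsilon\le\varepsilon_0/10$. If each of $\sigma_1$ and $\sigma_2$ is revealing with probability less than $\varepsilon$, Theorem 3 gives
$$E\big[\mathrm{expl}_{\mathrm{MCTS}(k)}(\sigma)\big]>1-10\varepsilon\ge1-\varepsilon_0.\tag{2}$$

(a) Use the hidden line with $B=n\ge1/\varepsilon$, $m=2n$ and $L=n^n$. Then $D=3n$, and $k$, $M$, $J$ and $1/\eta$ are all $n^{O(1)}$. Each player has at most $J(BM)^D$ plays, so $n^n\le N\le n^{O(n)}$. Hence $k=(\log N)^{O(1)}$, and $N^\alpha\le\sqrt L$ for some $\alpha>0$.

A utility query can be answered with two probes, one for the string written by each finishing player. Given a trainer of cost $Q\le\sqrt L$, run it, draw two plays from $\sigma_i$, and probe their strings. This takes at most $4Q+2$ probes. If $\sigma_i$ is revealing, it finds the last label with probability at least $\eta^2/4$. By Lemma 2,
$$\Pr[\sigma_i\text{ is revealing}]\le\frac{4(4Q+3)}{\eta^2L},$$
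which is below $\varepsilon$ for large $n$. So (2) applies.

Finally, consider writing the last label and finishing, whatever the card. Against every play, both terms of the utility are nonnegative. This is a pure equilibrium strategy.

(b) UEOPL is defined by the following complete problem (Fearnley et al. 2020). We are given circuits $S$ and $P$ from bit strings to bit strings, and a circuit $V$ with values in $\{0,\dots,2^n-1\}$. They satisfy $P(0)=0\ne S(0)$ and $V(0)=0$. The accepted answers include:

1. a string $v$ with $P(S(v))\ne v$;
2. a string $v\ne S(v)$ with $P(S(v))=v$ and $V(S(v))\le V(v)$;
3. distinct strings $v,v'$, neither fixed by $S$, with $V(v)=V(v')$ or $V(v)<V(v')<V(S(v))$.

Say that $v$ **covers** $t$ if $P(S(v))=v$ and $V(v)\le t<V(S(v))$. Two distinct strings covering the same $t$ form an answer of type 3. We may assume that the string $0$ covers $0$, since otherwise it is an answer of type 1 or 2.

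Build a line with $B=2$. Let $t^{(i)}$ be $t$ with all digits after the $i$th set to zero. A label $(t,v_1,\dots,v_n)$ is valid, with position $t$, if each $v_i$ covers $t^{(i)}$. The all-zero label is $\ell_0$. Set
$$\mathrm{back}(\ell,i)=(t^{(i)},v_1,\dots,v_i,v_i,\dots,v_i).$$
For a valid label we have $t+1\le V(S(v_n))<2^n$. Let $e$ be the first digit where $t+1$ differs from $t$, so that all later digits of $t+1$ are zero. Let $v^+=v_n$ if $v_n$ covers $t+1$, and $v^+=S(v_n)$ otherwise. Set
$$\mathrm{next}(\ell)=(t+1,v_1,\dots,v_{e-1},v^+,\dots,v^+).$$

Two distinct valid labels at one position give an answer of type 3. At a dead end, $v^+=S(v_n)$ has $V(v^+)=t+1$ but does not cover $t+1$. So either $v^+$ is of type 1, or $P(S(v^+))=v^+$ and $V(S(v^+))\le V(v^+)$. In the latter case $S(v^+)\ne v^+$, because $P(v^+)=v_n\ne v^+$, and so $v^+$ is of type 2. Thus every solution of the line yields an answer.

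The game for this line has polynomial-size circuits, and $k$ is polynomial. By (2), the assumed trainer makes some $\sigma_i$ revealing with probability at least $\varepsilon$. Training and drawing two plays from each seat then finds an answer with probability at least $\varepsilon\eta^2/4$. Answers can be checked, so polynomially many repetitions suffice. □

Part (a) is tight up to the value of $\alpha$, since $N$ queries suffice to compute an exact equilibrium. The class in part (b) contains simple stochastic games and P-matrix linear complementarity (Fearnley et al. 2020).

The restriction to static strategies cannot be dropped. The following observation is an imitation argument, related to that of Feldman, Kalai, and Tennenholtz (2010).

**Proposition 1.** *Consider a match of $k$ rounds, each consisting of one hand in each seat. A player who can run the opposing learner's code, and may change strategy between rounds, has expected utility $0$ in every round using $O(k^2)$ simulated hands.*

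*Proof.* Let $a^1,\dots,a^{t-1}$ be the pure profiles we have used so far. Run a fresh copy of the learner against this sequence, and let $a^t$ be the profile it would use next. Our sequence is independent of the real learner's randomness and of the real chance events. So, given $a^1,\dots,a^{t-1}$, the real learner's profile $b^t$ and our $a^t$ are independent and identically distributed. Antisymmetry gives $E[U(b^t,a^t)]=0$. □

## Conclusion

For static strategies and utilities in $[-1,1]$, the loss that can be guaranteed cheaply against a known $k$-sample opponent is $(k-1)/(k+1)$. In the worst case and in the query model, resisting tabular UCT with a polylogarithmic budget is polynomially related in cost to solving the whole game. Training against a response function therefore cannot be a general way around the size of a game. Any guarantee of that kind must use structure in the game, restrict the responder further, or let the strategy change between hands. Which structural properties of games such as poker would suffice remains open.
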